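# GENERIC DETECTION BY THE RETRACE DISCREPANCY: A PROOF WITH ONE POLYNOMIAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When observations hide part of the state, value estimates with different trace lengths can disagree. Anonymous (2026) proved that this signal survives off-policy correction: if one policy has a nonzero λ-discrepancy, then for almost every behaviour policy, almost every target policy has a nonzero Retrace discrepancy. That proof divides the policy space into clipping cells, establishes genericity on each face of the policy polytope, and moves between faces with a perturbation estimate.

We prove the full theorem without these steps. The Retrace fixed point is a posterior average of the value of an ordinary Markov reward process, so one polynomial decides whether the discrepancy vanishes. Clipping has finitely many branches, and they all coincide when behaviour and target are equal. The product of the polynomial over the branches is therefore nonzero, yet it vanishes at every target for which detection fails. The argument also applies to analytically parametrised policies.

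## 1 INTRODUCTION

An agent in a partially observable Markov decision process (POMDP) can test its observations by comparing value functions. With Markov observations, TD(λ) has the same fixed point for every λ, so a gap between two fixed points is evidence of hidden state. Allen et al. (2024) named this gap the *λ-discrepancy* and showed that it is nonzero for almost all policies as soon as it is nonzero for one, called a *witness*.

Anonymous (2026) carried this result over to off-policy data by replacing TD(λ) with Retrace (Munos et al., 2016). Their main theorem faces two obstacles. Retrace clips its importance ratios, so its fixed point need not be analytic in the target policy. In addition, the witness may give some actions probability zero, which can leave the posterior over hidden states undefined at some observations. Their proof, the only one we know of, passes through eight intermediate results.

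We handle both obstacles by treating the posterior and the clipped action probabilities as free variables of a polynomial. A polynomial is defined everywhere, so it does not matter where each branch of the clipping is active. Posteriors range over a compact set, so a convergent subsequence supplies the missing ones.

The contributions are as follows:

- We give a closed form for the Retrace fixed point in a POMDP (Theorem 1). It is the only intermediate result we need.
- We deduce the detection theorem of Anonymous (2026, Theorem 3) at full strength, including witnesses without full support (Theorem 2).
- We show that the same proof gives genericity in the parameters of an analytic policy class (Corollary 3).

## 2 BACKGROUND

We use the finite model of Anonymous (2026). It has a finite latent space $\mathcal Z$, a finite set $\mathcal A$ of at least two actions, a transition kernel $T(z'\mid z,a)$, bounded rewards with means $r(z,a)$, an initial law $\zeta$ and a discount $0<\gamma<1$. The agent observes $\omega=g(z)$. Random observations are covered by taking $z$ to be a state–observation pair. States that no policy reaches are removed, and $\Omega=g(\mathcal Z)$.

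Policies form the polytope $\Pi=\prod_{\omega\in\Omega}\Delta(\mathcal A)$, and $\Pi^\circ$ is the set of policies whose entries are all positive. Dropping one action probability per observation identifies $\Pi$ with a subset of $\mathbb R^d$, where $d=|\Omega|(|\mathcal A|-1)$. "Null" refers to Lebesgue measure $\mathrm{Leb}_d$ in these coordinates. The boundary $\Pi\setminus\Pi^\circ$ lies in finitely many hyperplanes and is null.

### 2.1 Partial Observability and Sampling Laws

A *sampling law* $w$ assigns to each observation $\omega$ a distribution $w(\cdot\mid\omega)$ on $g^{-1}(\omega)$. The sampling laws form a product of simplices, which is compact.

A policy $\mu$ has transition matrix $B^\mu(z,z')=\sum_a\mu(a\mid g(z))\,T(z'\mid z,a)$. Its discounted occupancy and its posterior are

$$
d_\mu=(1-\gamma)\,\zeta\,(I-\gamma B^\mu)^{-1},\qquad
w_\mu(z\mid\omega)=\frac{\mathbf 1\{g(z)=\omega\}\,d_\mu(z)}{\sum_{y:\,g(y)=\omega}d_\mu(y)}.
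\tag{1}
$$

The posterior is defined exactly at the observations that $\mu$ visits with positive probability. A policy $\mu\in\Pi^\circ$ visits all of them, so $w_\mu$ is then a sampling law.

### 2.2 Off-Policy and On-Policy Discrepancies

Take a sampling law $w$, a behaviour policy $\mu$, a target policy $\pi$ and $\lambda\in[0,1]$. The Retrace operator on $\mathbb R^{\Omega\times\mathcal A}$ is

$$
\begin{aligned}
(\mathcal R^\lambda_{w,\mu,\pi}q)(\omega,a)&=q(\omega,a)+\mathbb E\Big[\sum_{t\ge0}\gamma^t\,c_1\cdots c_t\,\delta_t\Big],\\
c_t&=\lambda\min\{1,\ \pi(a_t\mid\omega_t)/\mu(a_t\mid\omega_t)\},\\
\delta_t&=r_{t+1}+\gamma\textstyle\sum_b\pi(b\mid\omega_{t+1})\,q(\omega_{t+1},b)-q(\omega_t,a_t).
\end{aligned}
\tag{2}
$$

The trajectory starts from $z_0\sim w(\cdot\mid\omega)$ and $a_0=a$, later actions follow $\mu$, and an empty product equals one. Theorem 1 will show that the fixed points used below exist and are unique.

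For $\mu\in\Pi^\circ$ and $\pi\in\Pi$, let $Q^\lambda_{\mu,\pi}$ be the fixed point with $w=w_\mu$. Given any norm, the *Retrace discrepancy* is

$$
D^{\lambda_1,\lambda_2}_{\mu,\pi}=\big\|Q^{\lambda_1}_{\mu,\pi}-Q^{\lambda_2}_{\mu,\pi}\big\|.
$$

For an arbitrary $\beta\in\Pi$, the on-policy discrepancy involves only the pairs that $\beta$ visits:

$$
\mathcal E_\beta=\{(z,a):d_\beta(z)\,\beta(a\mid g(z))>0\},\qquad
\mathcal I_\beta=\{(g(z),a):(z,a)\in\mathcal E_\beta\}.
$$

Put $\mu=\pi=\beta$ and $w=w_\beta$ in equation 2. A trajectory started from $(\omega,a)\in\mathcal I_\beta$ stays in $\mathcal E_\beta$, so the formula reads $q$ only on $\mathcal I_\beta$. It therefore defines an operator on $\mathbb R^{\mathcal I_\beta}$, the *supported operator* of $\beta$. The *supported on-policy discrepancy* $\Lambda^{\lambda_1,\lambda_2}_\beta$ is the norm of the difference between its fixed points at $\lambda_1$ and $\lambda_2$.

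The supported operator is the usual TD(λ) operator (Sutton, 1988). Indeed, every $c_t$ equals $\lambda$, and by telescoping the $n$-step return has the same mean as $q(\omega,a)+\sum_{t<n}\gamma^t\delta_t$. Mixing over $n\ge1$ with weights $(1-\lambda)\lambda^{n-1}$ puts weight $\lambda^t$ on the $t$-th term. The case $\lambda=1$ corresponds to $n\to\infty$.

## 3 METHOD

We first solve the fixed-point equation and then use the solution to locate the zeros of the discrepancy. This section states the results and their ideas. Appendix A contains the complete proofs.

**Setting.** View $r$ as a vector indexed by $\mathcal Z\times\mathcal A$. For a sampling law $w$ and any array $\kappa\in\mathbb R^{\Omega\times\mathcal A}$, which need not be a policy, define

$$
\begin{aligned}
J_{(z,a),(\omega,b)}&=\mathbf 1\{g(z)=\omega,\ a=b\},\\
W_{(\omega,a),(z,b)}&=\mathbf 1\{a=b\}\,w(z\mid\omega),\\
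P^\kappa_{(z,a),(z',b)}&=T(z'\mid z,a)\,\kappa(b\mid g(z')).
\end{aligned}
$$

The matrices $J$, $W$ and $P^\pi$, for $\pi\in\Pi$, are *stochastic*: they are nonnegative and their rows sum to one. Also $WJ=I$. We write $\mu\wedge\pi$ for the entrywise minimum.

### 3.1 A closed form for the Retrace value

Define

$$
M_\lambda(w,\pi,\kappa)=\lambda P^\kappa+(P^\pi-\lambda P^\kappa)\,JW.
\tag{3}
$$

Its entries are polynomials in the entries of $w$, $\pi$ and $\kappa$.

**Theorem 1** (Closed form)**.** *Let $w$ be a sampling law, $\mu,\pi\in\Pi$ and $\lambda\in[0,1]$. Then $M=M_\lambda(w,\pi,\mu\wedge\pi)$ is stochastic, and $\mathcal R^\lambda_{w,\mu,\pi}$ has the unique fixed point $W(I-\gamma M)^{-1}r$. Every supported operator also has a unique fixed point.*

The Markov chain $M$ follows the target policy but sometimes forgets its hidden state. On reaching a state with observation $\omega$ and choosing action $b$, it keeps the state with probability $\lambda\min\{1,\mu(b\mid\omega)/\pi(b\mid\omega)\}$. Otherwise it redraws the state from $w(\cdot\mid\omega)$. The proof, in Appendix A.1, is a single change of variables.

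### 3.2 From the closed form to generic detection

**Theorem 2** (Generic off-policy detection; Anonymous, 2026, Theorem 3)**.** *Let $\lambda_1\ne\lambda_2$ lie in $[0,1]$, and assume that $\Lambda^{\lambda_1,\lambda_2}_{\beta_0}>0$ for some $\beta_0\in\Pi$. Then there is a null set $E$ with $\Pi\setminus\Pi^\circ\subseteq E\subset\Pi$ such that*

$$
\mathrm{Leb}_d\{\pi\in\Pi:D^{\lambda_1,\lambda_2}_{\mu,\pi}=0\}=0\qquad\text{for every }\mu\in\Pi\setminus E.
$$

Clearing denominators in Theorem 1 gives a polynomial $F$ such that the discrepancy vanishes exactly when $F(w_\mu,\pi,\mu\wedge\pi)=0$. The witness forces $F(w_\mu,\mu,\mu)\ne0$ for almost every $\mu$. Each entry of $\mu\wedge\pi$ comes from either $\mu$ or $\pi$, and we multiply $F$ over all ways of making these choices. The product is a polynomial in $\pi$ whose value at $\pi=\mu$ is a power of $F(w_\mu,\mu,\mu)$, so its zero set is null. Appendix A.2 gives the details.

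### 3.3 Detection beyond tabular policy coordinates

Anonymous (2026, Appendix A.6) point out that their result need not carry over to network parameters. Their cell argument uses line segments between policies, which a parametrised class may not contain. The product argument needs no segments.

**Corollary 3** (Analytic policy classes)**.** *Let $\Theta\subseteq\mathbb R^m$ be open and connected, and let $\theta\mapsto\pi_\theta\in\Pi^\circ$ be real analytic. Assume that $\Lambda^{\lambda_1,\lambda_2}_{\beta_0}>0$ for some $\beta_0$ in the closure of $\{\pi_\theta:\theta\in\Theta\}$. Then for almost every $\theta\in\Theta$, we have $D^{\lambda_1,\lambda_2}_{\pi_\theta,\pi_{\theta'}}>0$ for almost every $\theta'\in\Theta$.*

This covers, for example, feedforward softmax policies with tanh activations. The proof is in Appendix A.3.

## 4 LIMITATIONS & FUTURE WORK

As in the original theorem, the model is finite, the fixed points are exact, and a witness is assumed. The proof locates the zeros of the discrepancy but does not bound its size elsewhere. The explicit polynomial may be a starting point for such bounds. Corollary 3 excludes ReLU networks and says nothing about the particular parameters reached by training.

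## 5 CONCLUSION

Retrace in a POMDP evaluates a Markov chain whose transition matrix is polynomial in the posterior, the target policy and the clipped probabilities. Generic off-policy detection follows from this fact, the compactness of the set of sampling laws, and the agreement of all clipping branches on policy.

## AI USE STATEMENT

The arguments and text of this paper were produced by an AI system. The proofs have not been formally verified.

## A PROOFS OF THE CLOSED FORM AND OF GENERIC DETECTION

**Relation to prior work.** Theorem 2 is due to Anonymous (2026). We keep their matrix notation, their starting identity (equation 4, rederived below) and two of their ideas: using $\pi=\mu$ as the off-policy witness, and approximating a boundary witness from the interior. We assume none of their results.

The on-policy case of Theorem 1 is the closed form of Allen et al. (2024, Section 3.1), and Step 2 below is their zero-set argument in polynomial form. The expression of Retrace through $\mu\wedge\pi$ comes from Munos et al. (2016). Reading its traces as a variable λ, and hence as continuation probabilities, goes back to Mahmood et al. (2017) and Yu et al. (2018). Müller & Montúfar (2022) use Cramer's rule to study POMDP occupancies as rational functions of the policy. Multiplying the polynomial pieces of a piecewise expression is a standard device, used for ReLU networks by Grigsby & Lindsey (2020).

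What we add is the off-policy closed form and the use of one polynomial in the free variables $(w,\pi,\kappa)$. These replace the earlier steps as follows.

| Anonymous (2026) | Here |
|---|---|
| Contraction and a uniform bound on fixed points (Theorem 1) | One change of variables |
| Block perturbation estimate and support enlargement (Lemma 10, Theorem 11) | A convergent subsequence (Step 1) |
| Analyticity and genericity on each face (Lemma 4, Corollary 9) | Cramer's rule on $\Pi^\circ$ (Step 2) |
| Clipping cells, continuity across them, and a witness in each (Lemmas 5 and 6, Theorem 7) | One product (Step 3) |

**Two elementary facts.** If a square matrix $X$ is nonnegative with row sums at most one, then $I-\gamma X$ has the inverse $\sum_{t\ge0}\gamma^tX^t$.

A nonzero real polynomial has a null zero set. This follows by induction on the number of variables. View it as a polynomial in the last variable. One of its coefficients is nonzero for almost every value of the other variables, and each such value leaves finitely many roots. Fubini's theorem completes the induction.

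### A.1 The closed form

**Theorem 1** (restated)**.** *The matrix $M=M_\lambda(w,\pi,\mu\wedge\pi)$ is stochastic, and $\mathcal R^\lambda_{w,\mu,\pi}$ has the unique fixed point $W(I-\gamma M)^{-1}r$. Every supported operator also has a unique fixed point.*

*Proof.* Write $P=P^\pi$ and $K=\lambda P^{\mu\wedge\pi}$, so that $0\le K\le P$. Then $M=K+(P-K)JW$ is nonnegative, and $M\mathbf 1=K\mathbf 1+(P-K)\mathbf 1=\mathbf 1$.

The behaviour probability of an action times its trace coefficient is the corresponding entry of $\lambda(\mu\wedge\pi)$. By the Markov property, the vector of means of $c_1\cdots c_t\,\delta_t$ given $(z_0,a_0)$ is therefore $K^t(r+\gamma PJq-Jq)$. These random variables are uniformly bounded, so equation 2 can be summed term by term:

$$
\mathcal R^\lambda_{w,\mu,\pi}q=q+W(I-\gamma K)^{-1}(r+\gamma PJq-Jq).
\tag{4}
$$

Since $WJ=I$, the right side equals $Wv$, where $v=Jq+(I-\gamma K)^{-1}(r+\gamma PJq-Jq)$. Multiplying by the invertible matrix $I-\gamma K$ shows that this definition of $v$ is equivalent to

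$$
v=r+\gamma Kv+\gamma(P-K)Jq.
\tag{5}
$$

Thus $q$ is a fixed point if and only if some $v$ satisfies both equation 5 and $q=Wv$. Substituting $q=Wv$ turns equation 5 into $v=r+\gamma Mv$, whose unique solution is $v=(I-\gamma M)^{-1}r$.

For the supported operator of $\beta$, take $\mu=\pi=\beta$ and $w=w_\beta$, and index the matrices by $\mathcal E_\beta$ and $\mathcal I_\beta$. Trajectories start and stay in $\mathcal E_\beta$, so $W$, $J$ and $P$ are still stochastic, with $WJ=I$. The same calculation applies. □

### A.2 Generic detection

**Theorem 2** (restated)**.** *If $\Lambda^{\lambda_1,\lambda_2}_{\beta_0}>0$ for some $\beta_0\in\Pi$, then there is a null set $E\supseteq\Pi\setminus\Pi^\circ$ such that $\{\pi\in\Pi:D^{\lambda_1,\lambda_2}_{\mu,\pi}=0\}$ is null for every $\mu\in\Pi\setminus E$.*

*Proof.* Put $A_i=I-\gamma M_{\lambda_i}(w,\pi,\kappa)$ for $i=1,2$. With $\operatorname{adj}$ denoting the adjugate, define the polynomial

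$$
F(w,\pi,\kappa)=\big\|\,W\big(\det(A_2)\operatorname{adj}(A_1)-\det(A_1)\operatorname{adj}(A_2)\big)\,r\,\big\|_2^2 .
$$

Let $w$ be any sampling law, $\mu,\pi\in\Pi$ and $\kappa=\mu\wedge\pi$. By Theorem 1, both $A_i$ are invertible, and the vector inside the norm is $\det(A_1)\det(A_2)$ times the difference $WA_1^{-1}r-WA_2^{-1}r$ of the two fixed points. Hence

$$
F(w,\pi,\mu\wedge\pi)=0
\iff
\mathcal R^{\lambda_1}_{w,\mu,\pi}\text{ and }\mathcal R^{\lambda_2}_{w,\mu,\pi}\text{ have the same fixed point.}
\tag{6}
$$

**Step 1: an interior witness.** Choose $\beta_n\in\Pi^\circ$, $n\ge1$, with $\beta_n\to\beta_0$. By compactness, we may pass to a subsequence along which $w_{\beta_n}$ converges to a sampling law $w_*$. The occupancy in equation 1 is continuous on all of $\Pi$, so $w_*(\cdot\mid\omega)=w_{\beta_0}(\cdot\mid\omega)$ at every observation that $\beta_0$ visits.

At pairs in $\mathcal I_{\beta_0}$, the operator $\mathcal R^\lambda_{w_*,\beta_0,\beta_0}$ is thus given by the same formula as the supported operator of $\beta_0$, which reads $q$ only on $\mathcal I_{\beta_0}$. Its fixed point therefore restricts to the unique supported fixed point. By hypothesis, these restrictions differ for $\lambda_1$ and $\lambda_2$, so equation 6 gives $F(w_*,\beta_0,\beta_0)>0$. Since $F$ is continuous, $F(w_{\beta_n},\beta_n,\beta_n)>0$ for large $n$.

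**Step 2: almost every behaviour.** By equation 1 and Cramer's rule, each entry of $w_\mu$ is a ratio of polynomials in $\mu$ whose denominator has no zero on $\Pi^\circ$. The same then holds for $F(w_\mu,\mu,\mu)$. Its numerator is a nonzero polynomial by Step 1, so the set

$$
E=(\Pi\setminus\Pi^\circ)\cup\{\mu\in\Pi^\circ:F(w_\mu,\mu,\mu)=0\}
$$

is null.

**Step 3: almost every target.** Fix $\mu\in\Pi\setminus E$. For $\sigma\subseteq\Omega\times\mathcal A$, let $\kappa_\sigma(\pi)$ be the array that equals $\mu$ on $\sigma$ and $\pi$ elsewhere. Then

$$
G_\mu(\pi)=\prod_{\sigma\subseteq\Omega\times\mathcal A}F\big(w_\mu,\pi,\kappa_\sigma(\pi)\big)
$$

is a polynomial in the $d$ coordinates of $\pi$. At $\pi=\mu$ every factor equals $F(w_\mu,\mu,\mu)>0$, so $G_\mu$ is nonzero and its zero set is null.

Suppose that $\pi\in\Pi$ has $D^{\lambda_1,\lambda_2}_{\mu,\pi}=0$. Let $\sigma$ be the set of entries at which $\mu\le\pi$. Then $\kappa_\sigma(\pi)=\mu\wedge\pi$, and the corresponding factor vanishes by equation 6. So $\pi$ lies in the zero set of $G_\mu$. □

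### A.3 Analytic policy classes

This extension, unlike Theorem 2, uses a cited result: a real-analytic function on a connected open subset of $\mathbb R^m$ either vanishes identically or has a Lebesgue-null zero set (Mityagin, 2020).

*Proof of Corollary 3.* In Step 1, choose the $\beta_n$ from the class $\{\pi_\theta\}$. The function $\theta\mapsto F(w_{\pi_\theta},\pi_\theta,\pi_\theta)$ is then not identically zero. It is analytic by the description in Step 2, so it is positive for almost every $\theta$. For each such $\theta$, the function $\theta'\mapsto G_{\pi_\theta}(\pi_{\theta'})$ is analytic and positive at $\theta'=\theta$. Its zero set is therefore null, and by Step 3 it contains every $\theta'$ with $D^{\lambda_1,\lambda_2}_{\pi_\theta,\pi_{\theta'}}=0$. □
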